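# Exact Lazy Updates for Semi-Stochastic Gradient Descent with Non-Separable Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every inner step of semi-stochastic gradient descent (S2GD) adds the same dense vector to the iterate. On sparse data, Konečný and Richtárik postpone these additions, so that a step costs $O(\omega)$ instead of $O(d)$, where $\omega$ is the number of nonzeros in an example and $d$ is the dimension. We ask which constraints and regularizers allow this, and find that the answer is not decided by how many coordinates they couple. Projected S2GD over the simplex, the capped simplex, the $\ell_1$-ball or the monotone cone can be run exactly in amortized time $O(\omega\log^3 d)$ per step. In contrast, for the group lasso with groups of size two, computing $m$ steps requires $md/2$ evaluations of roots or other elementary functions, which is exactly what the plain loop uses. Finally, allowing two linear equations in place of the single equation of the simplex makes the task as hard as Hopcroft's point–line incidence problem.

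## 1 Introduction

Training a linear model often amounts to solving

$$\min_{x\in\mathbb R^d}\; P(x)=f(x)+R(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Here $f_i$ is the loss on an example $a_i\in\mathbb R^d$, and $R$ is a convex regularizer or the indicator of a convex set. We are interested in data for which the number $\omega_i$ of nonzeros in $a_i$ is much smaller than $d$.

### 1.1 Motivation

Two standard methods for (1) react differently to sparsity.

1. *Stochastic gradient descent (SGD)* adds a sparse vector to the iterate and applies the proximal map of $R$. Its steps can be made cheap even for some $R$ that couple all coordinates, such as an $\ell_1$ constraint. However, it converges sublinearly.

2. *S2GD* [1], like the closely related SVRG [2], converges linearly because each step also contains a stored full gradient. That vector is dense. The remedy in [1, Section 7.2] is to bring a coordinate up to date only when it is needed. These *lazy updates* leave the iterates unchanged.

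Lazy updates rely on each coordinate evolving by itself. Under a simplex constraint this fails. Every coordinate moves at its own speed, any number of them may reach or leave zero in one step, and the projection depends on all of them. This leads to our question:

> For which $R$ can the iterates of S2GD be computed in time nearly proportional to the number of nonzeros in the sampled examples?

### 1.2 Brief literature review

For SGD, Duchi et al. [3] project onto the $\ell_1$-ball in amortized time $O(\omega_i\log d)$. They use the fact that untouched coordinates keep their order, which a dense term destroys. Lazy SGD for the group lasso appears in [4].

With a dense term, lazy updates were given for SAG in [5] and for S2GD in [1]. The proximal version [6] assumes that $R$ is separable. The closest work is that of Carmon, Jin, Sidford and Tian [7], who handle a dense term exactly on the Euclidean ball, and approximately for entropic steps on the simplex. We know of no implementation with $o(d)$ cost per step for the Euclidean projections studied here, and of no earlier lower bound.

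One can also avoid the dense term by changing the method. Sparse Proximal SAGA [8] does so for block-separable $R$, including the group lasso, but is dense when there is only one block. Proximal SDCA [9] does so by storing $n$ dual variables and using a strongly convex regularizer. Our results concern the cost of running S2GD itself.

Several tools are borrowed. We use dynamic convex hulls [10], the amortized merging of sorted sets [11, 12], and scheduled failure times as in kinetic data structures [13]. Two special cases without sparse updates are known. Alternating a fixed drift with a global one-sided clip is programming-contest folklore, and drift on the monotone cone is the sticky particle system [14]. Counting root extractions by means of branches and field extensions goes back to [15, 16].

### 1.3 Outline

Section 2 defines the problem and Section 3 lists the results. Sections 4 and 5 give the fast implementations. Sections 6 and 7 give the lower bounds, and Section 8 concludes.

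## 2 Proximal S2GD and Lazy Implementations

We count operations on real numbers at unit cost, take $d\ge2$, and assume the following structure.

**Assumption 1.** Each $f_i(x)=\phi_i(a_i^Tx)+\frac\lambda2\|x\|^2$ is $L$-smooth, where $\lambda\ge0$, $a_i\neq0$, $\phi_i$ is convex, and $\phi_i'$ can be evaluated in constant time.

**Algorithm 1** (one epoch of proximal S2GD [1, 6], from the point $x$, with stepsize $h<1/L$).

1. Compute $g=f'(x)$ and set $y^0=x$.
2. Draw a random epoch length $T\in\{1,\dots,m\}$.
3. For $t=1,\dots,T$, draw $i$ uniformly and set
$$y^t=\operatorname{prox}_{hR}\big(y^{t-1}-h(g+f_i'(y^{t-1})-f_i'(x))\big).$$
4. Return $y^T$.

The inner step has the form

$$y^t=\operatorname{prox}_{hR}\big(\alpha y^{t-1}+b+u^t\big), \tag{2}$$

where $\alpha=1-h\lambda\in(0,1]$, the *drift* $b=-h(g-\lambda x)$ is dense and fixed, and

$$u^t=-h\big(\phi_i'(a_i^Ty^{t-1})-\phi_i'(a_i^Tx)\big)a_i$$

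is sparse. Forming $u^t$ requires $\omega_i$ coordinates of $y^{t-1}$. SGD corresponds to $b=0$.

An *implementation* of (2) receives $\alpha$, $b$ and $y^0\in\operatorname{dom}R$. It then serves two kinds of request online: perform a step with a given sparse $u^t$, or read one coordinate of the current iterate. Let $N$ be the total number of steps, reads and nonzeros in the $u^t$. The implementation is *lazy* if its total time is $(d+N)(\log d)^{O(1)}$.

For the upper bounds we divide the requests into *phases*. When the number of steps plus nonzeros in a phase reaches $d$, we read all coordinates and start afresh. There are at most $1+N/d$ phases, each with at most $d$ steps and $2d$ nonzeros. To prove a total time of $O((d+N)\log^3d)$, it therefore suffices to spend $O(d\log^3 d)$ on the initialization and steps of one phase, and $O(\log^3d)$ on a read.

## 3 Summary of Results

1. **Simplex and $\ell_1$-ball.** These sets, their weighted versions and the capped simplex have lazy implementations with $O(d)$ memory (Theorem 3). The same data structure runs SAGA.

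2. **Monotone cone.** The constraint $y_1\le\dots\le y_d$ has a lazy implementation (Theorem 5).

3. **Total work.** Let $\kappa$ be the condition number and $\omega$ the average of the $\omega_i$. For all these sets, the cost of the inner loop of S2GD drops from order $\kappa d$ to $O((d+\kappa\omega)\log^3d)$ (Corollary 6).

4. **Group lasso.** No exact formula built from roots, exponentials, logarithms and trigonometric functions saves even one function evaluation over the plain loop (Theorem 8). This bound is unconditional, and it separates S2GD from SGD.

5. **Two equations.** A lazy implementation for polytopes $\{y\ge0: My=e\}$, where $M$ has two rows, would solve Hopcroft's problem on integer inputs in nearly linear time (Theorem 9).

| Regularizer or constraint | Previous cost per step | This paper |
|---|---|---|
| $\ell_1$ or squared $\ell_2$ penalty | $O(\omega)$ [1, 6] | — |
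| Simplex, capped simplex, $\ell_1$-ball | $O(d)$ | $O(\omega\log^3d)$ |
| Monotone cone | $O(d)$ | $O(\omega\log^3d)$ |
| Group lasso, groups of size two | $O(d)$ | $\Omega(d)$, even for $\omega=1$ |

*Table 1: Amortized cost of an exact inner step of S2GD.*

## 4 Complexity Analysis: Simplex and $\ell_1$-Ball

Fix positive weights $w\in\mathbb R^d$, a cap $\gamma\in(0,\infty]$ and $r\ge0$. Let

$$\Delta=\{y:\ 0\le y\le\gamma w,\ w^Ty=r\},\qquad \mathcal B=\Big\{y:\ \sum_s w_s|y_s|\le r\Big\}.$$

We begin with $\Delta$. Put $z_s=y_s/w_s$ and $\beta_s=b_s/w_s$, and let $\operatorname{clip}$ denote projection onto $[0,\gamma]$. A step of (2) consists of three operations:

- *Drift:* set $z\leftarrow\alpha z+\beta$.
- *Writes:* change the coordinates in the support of $u^t$. Call the resulting vector $v$.
- *Clipping:* set $z_s\leftarrow\operatorname{clip}(v_s-\theta)$, with $\theta$ chosen so that $\sum_sw_s^2z_s=r$.

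We allow a write to replace both $z_s$ and $\beta_s$ by arbitrary numbers. Drift and clipping are monotone, which gives the following fact.

> **(M)** While neither $s$ nor $s'$ is written, the pair of inequalities $\beta_s\le\beta_{s'}$ and $z_s\le z_{s'}$, once true, stays true.

### 4.1 Cohorts

We partition the coordinates into *cohorts*. A written coordinate leaves its cohort and forms a singleton. Initialization counts as $d$ writes. At the end of step $t$, all coordinates equal to $0$ leave their cohorts and form the *low cohort of date $t$*. Those equal to $\gamma$ form the *high cohort of date $t$*. A cohort never gains members after it is formed.

Order each cohort by $\beta_s$, breaking ties by $s$. Its members had a common value when it was formed and have not been clipped since. Hence, within a cohort, $z_s$ is a nondecreasing affine function of $\beta_s$.

A step *cuts* a cohort at the lower level if the cohort has members with $v_s\le\theta$ and members with $v_s>\theta$. It cuts the cohort at the upper level if there are members with $v_s<\theta+\gamma$ and members with $v_s\ge\theta+\gamma$. One step can cut many cohorts. The key fact is that this cannot happen often.

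**Lemma 2.** Whatever the thresholds $\theta$, a sequence of $T\ge2$ steps with $W$ writes produces $O((T+W)\log T)$ cuts.

*Proof.* Singletons are never cut. We count the cuts of low cohorts at one fixed level. High cohorts are treated in the same way with the order reversed.

The *witness* of a cut is the first member on the upper side of the level. After the cut, either the witness has left the cohort, or all members before it have left. So it is never again a witness for this cohort.

Suppose step $t$ cuts the low cohorts $G_1,\dots,G_k$, with dates $\tau_1<\dots<\tau_k<t$. We claim that

$$\text{for } j\ge2,\text{ the witness of } G_j \text{ was last written at a step in } (\tau_{j-1},\tau_j]. \tag{3}$$

Let $s'$ be this witness, and let $s\in G_{j-1}$ be on the lower side of the level, so that $v_s<v_{s'}$. Neither was written after step $\tau_j$, and at the end of that step $z_{s'}=0\le z_s$. By (M), we must have $\beta_s<\beta_{s'}$.

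At the end of step $\tau_{j-1}$ we had $z_s=0\le z_{s'}$. If $s'$ had not been written in $(\tau_{j-1},\tau_j]$, then (M) would give $z_s\le z_{s'}=0$ at the end of step $\tau_j$. In that case $s$ would have left $G_{j-1}$. This proves (3).

At most $\log_2T$ indices $j\ge2$ satisfy $t-\tau_{j-1}\ge2(t-\tau_j)$. Charge these cuts, and the cut of $G_1$, to step $t$.

Every other $j$ satisfies $\tau_j-\tau_{j-1}<t-\tau_j$. Charge its cut to the write in (3). Define the *age* at step $\tau$ of a write made at step $t_0$ to be $\tau-t_0+1$. By (3), the age of our write at $\tau_j$ is at most $\tau_j-\tau_{j-1}$. Its age at $t$ is therefore more than twice its age at $\tau_j$.

If the same write is charged again, its coordinate is then in a different cohort, whose date is at least $t$. So the age of a write more than doubles between consecutive charges, and it is charged at most $\log_2T$ times. ∎

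### 4.2 The implementation

**Theorem 3.** If $R$ is the indicator of $\Delta$ or of $\mathcal B$, then (2) has a deterministic implementation with time $O((d+N)\log^3d)$ and memory $O(d)$.

We use the following result of Overmars and van Leeuwen [10]. A set of $O(d)$ points in the plane can be stored in $O(d)$ memory so that inserting a point, deleting a point, and finding a point that minimizes a given linear function each take $O(\log^2d)$ time.

*Proof.* Consider one phase for $\Delta$.

**Representation.** Each cohort $G$ is a balanced search tree with parent pointers. Its nodes store subtree sizes and subtree sums of $w_s^2$ and $w_s^2\beta_s$. Searching, splitting and joining take $O(\log d)$ time. Values are stored as

$$z_s=A\pi_s+B\beta_s+D,\qquad \pi_s=p_G+q_G\beta_s\quad(s\in G), \tag{4}$$

with global scalars $A>0,B,D$ and two scalars per cohort. We also maintain the totals of $w_s^2$, $w_s^2\beta_s$ and $w_s^2\pi_s$. The drift replaces $(A,B,D)$ by $(\alpha A,\alpha B+1,\alpha D)$.

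The points $(\pi_s,\beta_s)$ of the first and last member of each cohort are kept in the structure of [10]. By (4), we can then find a coordinate of smallest or largest value in $O(\log^2d)$ time. A read or a write also takes $O(\log^2d)$ time.

**Finding $\theta$.** Call a cohort *hit* if one of its members has new value $0$ or $\gamma$. Let $K$ be the number of hit cohorts, which we do not know in advance.

For $k=1,2,4,\dots$, select the $k$ cohorts with the smallest minima and the $k$ with the largest maxima, or all cohorts if there are fewer. With temporary deletions this costs $O(k\log^2d)$. Let $S$ be their union, and solve

$$\sum_{s\in S}w_s^2\operatorname{clip}(v_s-\theta)+\sum_{s\notin S}w_s^2(v_s-\theta)=r. \tag{5}$$

This computes the projection with the bounds outside $S$ dropped. Two more queries test whether $0<v_s-\theta<\gamma$ for all $s\notin S$. If so, we have the true projection and stop.

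Once $k\ge K$, all hit cohorts are selected. The dropped bounds are then inactive at the true projection, so the two projections coincide and the test succeeds.

The left side of (5) is continuous, nonincreasing and piecewise affine, and can be evaluated in $O(k\log d)$ time. Its breakpoints form at most $4k$ sorted lists, accessible through the trees. Take the median of the remaining part of each list, weight it by the length of that part, and evaluate (5) at the weighted median of these numbers. This discards at least a quarter of the remaining breakpoints. After $O(\log d)$ rounds, (5) is a linear equation. Summing over $k$, we find $\theta$ in time $O((1+K)\log^2d)$.

**Clipping.** Subtract $\theta$ from $D$. Split off the clipped prefix and suffix of each hit cohort. Merge the prefixes into the new low cohort and the suffixes into the new high cohort. A new cohort with value $\zeta\in\{0,\gamma\}$ receives $p_G=(\zeta-D)/A$ and $q_G=-B/A$. Then update the stored points and totals. Apart from merging, this costs $O((1+K)\log^2d)$.

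A hit cohort is either cut or disappears. Only $O(d)$ cohorts are created in a phase, so by Lemma 2 the sum of $K$ over the phase is $O(d\log d)$. All costs so far total $O(d\log^3d)$.

**Merging.** Two trees whose keys alternate $\ell\ge1$ times in sorted order can be merged with $O(\ell)$ splits and joins. We bound the sum of $\ell$ as in [11, 12].

For the analysis only, place the $O(d)$ keys that occur in the phase, in order, on the leaves of a binary tree of depth $O(\log d)$. Let the potential of a set of keys be the number of nodes on the paths from the root to those keys. Creating a singleton or splitting off a prefix or suffix raises the total potential by $O(\log d)$. Deleting a key does not raise it.

A merge lowers the potential by at least $\ell$. Indeed, the lowest common ancestor of two consecutive keys from different sets is counted in both sets, and distinct consecutive pairs have distinct lowest common ancestors. Hence $\sum\ell=O(d\log^2d)$, and merging costs $O(d\log^3d)$. This completes the proof for $\Delta$.

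**The $\ell_1$-ball.** Take $\gamma=\infty$. Store signs $\epsilon_s$ such that $z_s=\epsilon_sy_s/w_s\ge0$, and put $\beta_s=\epsilon_sb_s/w_s$. After the drift and the sparse writes, repeat the following while the smallest value is negative: negate $\epsilon_s$, $z_s$ and $\beta_s$ for that coordinate. Each such flip is a write.

Now $v\ge0$. If $\sum_sw_s^2v_s\le r$, clip with $\theta=0$; the hit cohorts are those with minimum zero. Otherwise the projection onto $\mathcal B$ is the projection onto $\Delta$, up to the stored signs.

A coordinate outside the support of $u^t$ can become negative only if $\beta_s<0$, and after the flip $\beta_s>0$. So it flips at most once between two appearances in a support. The phase still has $O(d)$ writes, and the same bounds apply. ∎

In SAGA [17] the drift changes after each step, but only on the support of the sampled example. Since writes may change $\beta_s$, Theorem 3 covers SAGA as well.

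## 5 Complexity Analysis: Monotone Cone

Let $\Pi$ be the projection onto $\{y:y_1\le\dots\le y_d\}$. As this set is a cone, dividing $y^t$ and $u^t$ by $\alpha^t$ turns (2) into

$$y^t=\Pi(y^{t-1}+\delta_tb+u^t),\qquad \delta_t=\alpha^{-t}.$$

We call $c=\delta_1+\dots+\delta_t$ the *clock*. In this section $Y$, $B$ and $U$ denote the partial sums of $y$, $b$ and $u$. For example, $Y(e)=\sum_{s\le e}y_s$ for $e=0,\dots,d$. It is classical that the partial sums of $\Pi(v)$ form the lower convex hull of the partial sums of $v$ [18, Chapter 1].

### 5.1 Pieces

We maintain disjoint intervals of integers, called *pieces*, whose union $E\subseteq\{0,\dots,d\}$ contains $0$ and $d$. Each piece carries heights

$$Z(e)=p+qe+(c-c')B(e), \tag{6}$$

with its own constants $p$, $q$ and $c'\le c$. A *contact* is a point $e\in E$ with $Z(e)=Y(e)$. A *gap* is the closed interval between two consecutive contacts. The invariants are:

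- **(I1)** $Y$ is the lower hull of $Z$ on $E$.
- **(I2)** On every gap, $B$ lies on or above its chord.
- **(I3)** Every piece contains a contact.

Initially all pieces are singletons and $Z=Y$.

We use two operations. *Repair* deletes all pieces without a contact, which changes neither $Y$ nor the gaps. *Flatten$(s)$* finds an edge $[e,e']$ of the hull containing $[s-1,s]$ and removes its points from the existing pieces. It makes them a new piece with $Z=Y$ and $c'=c$, and then repairs. Afterwards all points of $[e,e']$ are contacts, while $Y$ and the other gaps are unchanged.

**Algorithm 2** (one step on the monotone cone).

1. Flatten$(s)$ for each $s$ in the support of $u$.
2. Advance the clock by $\delta$. For each $s$ in the support of $u$, separate $s-1$ and $s$ into different pieces and add $u_s$ to $Z(e)$ for all $e\ge s$. Repair with respect to the new hull.
3. Flatten$(s)$ for each $s$ in the support of $u$.

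**Lemma 4.** Algorithm 2 preserves (I1)–(I3).

*Proof.* Stage 1 preserves the invariants and makes $[s-1,s]$ a gap whenever $u_s\ne0$. So $U$ is constant on every gap of length at least two. Put

$$V=Y+\delta B+U,\qquad Z'=Z+\delta B+U.$$

The lower hull of $V$ is the new partial sum function $Y'$, and $Z'$ gives the new heights. We have $Z'\ge V$ on $E$, with equality at the old contacts. By (I2), $V$ lies on or above its chord on every old gap. Thus $V$ and $Z'$ both have the same lower hull as their common restriction to the old contacts. This proves (I1).

Let $J$ be a gap after stage 2 that contains no interval $[s-1,s]$ with $u_s\neq0$. At its ends, $Y'=Z'\ge V\ge Y'$. Since $Y'$ is affine on $J$ and $V\ge Y'$, the function $V$ lies on or above its chord on $J$. As $Y$ is convex and $U$ is constant on $J$, the same holds for $\delta B=V-Y-U$.

Stage 3 replaces all the remaining gaps by gaps of length one. This proves (I2), and repairing ensures (I3). ∎

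### 5.2 The implementation

**Theorem 5.** If $R$ is the indicator of the monotone cone, then (2) has a deterministic implementation with time $O((d+N)\log^3d)$ and memory $O(d\log d)$.

We use a second result of [10]: the lower common tangent of two convex chains with $O(d)$ vertices, separated by a vertical line, can be found with $O(\log d)$ accesses to their vertices.

*Proof.* Consider one phase. Store the pieces in a balanced tree with additive tags, so that adding a constant to all pieces right of a given point takes $O(\log d)$ time. A phase creates or trims a piece $O(d)$ times, and hence deletes $O(d)$ pieces.

**Hulls of pieces.** Precompute, as an array, the lower hull of $B$ on every dyadic interval. This takes $O(d\log d)$ time and memory. The hull of $B$ on any interval can be assembled with $O(\log d)$ tangent computations and stored as a list of $O(\log d)$ subarrays.

Accessing a vertex of such a list costs $O(\log d)$, so a tangent costs $O(\log^2d)$. By (6), the hull of $Z$ on a piece is an affine image of the hull of $B$, whatever the clock. Thus creating or trimming a piece costs $O(\log^3d)$.

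**A local test.** For a piece $Q$, let $\varphi_Q(\xi)=\min_{e\in Q}(Z(e)-\xi e)$. It contains a contact exactly when, for some $\xi$, the value $\varphi_Q(\xi)$ is smallest among all pieces. If $Q$ is left of $Q'$, then $\varphi_Q-\varphi_{Q'}$ is strictly increasing. It vanishes at the slope $\xi(Q,Q')$ of their common tangent.

Say that a piece $Q$ with neighbors $Q^-$ and $Q^+$ *passes* if

$$\xi(Q^-,Q)\le\xi(Q,Q^+).$$

Equivalently, $Q$ has a point on the lower hull of these three pieces. A piece that fails has no contact.

If all interior pieces pass, the tangent slopes are nondecreasing. For $\xi$ between the two slopes next to $Q$, the values $\varphi(\xi)$ of the pieces then decrease up to $Q$ and increase after it, so (I3) holds. We can therefore repair by deleting failing pieces one at a time and retesting their neighbors.

Under (I3), the hull consists of the tangents between consecutive pieces and parts of the hulls of the pieces. The edge over $[s-1,s]$ is found from the last piece starting at or before $s-1$ and its two neighbors. This takes $O(\log^2d)$ time, and the slope of the edge is $y_s$.

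**Advancing the clock.** We cannot retest every piece at every step. Instead, each interior piece has an *alarm*: the first later step of the phase, if any, at which it would fail if only the clock changed. Alarms are kept in a priority queue.

Suppose (I1)–(I3) hold. We claim that the future clock values at which $Q$ passes form an interval starting at the present value.

If $e\in Q$ is not a contact, it lies strictly above the chord of its gap. The ends of this gap belong to $Q^-\cup Q\cup Q^+$ by (I3), and by (I2) the point stays strictly above the chord as $c$ grows.

If $e$ is a contact, it is now on the hull of the three pieces. The set of $c$ for which this is true is convex, because it is the projection of a set defined by linear inequalities in $(c,\xi)$. This proves the claim. An alarm can therefore be computed by binary search over the steps, in $O(\log^3d)$ time.

We set all alarms at initialization. A repair tests a piece only if its alarm is due, or if its triple of pieces has been modified other than by a common shift. After stages 1 and 3, when all invariants hold, we recompute the alarms of the surviving pieces tested since the last recomputation.

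A piece with an unmodified triple and a due alarm is deleted. Each creation, trimming, deletion or suffix shift modifies $O(1)$ triples. So a phase needs $O(d)$ tests and alarms, at total cost $O(d\log^3d)$. ∎

Combining these implementations with the known convergence rate gives the total work.

**Corollary 6.** Let Assumption 1 hold, let $R$ be as in Theorem 3 or Theorem 5, and let $P$ be $\mu$-strongly convex, with $\kappa=L/\mu\ge1$. From a feasible $x_0$, S2GD finds $x$ with $\mathbf E[P(x)-P(x_*)]\le\varepsilon(P(x_0)-P(x_*))$, for $0<\varepsilon\le1/2$, in expected time

$$O\Big(\big(n\omega+(d+\kappa\omega)\log^3d\big)\log(1/\varepsilon)\Big).$$

*Proof.* By [6, Theorem 1], if $T$ is uniform and $4hL<1$, then $j$ epochs reduce the expected suboptimality by the factor $\rho^j$, provided that

$$\rho=\frac1{mh\mu(1-4hL)}+\frac{4hL(m+1)}{m(1-4hL)}<1.$$

For $h=1/(10L)$ and $m=\lceil100\kappa\rceil$ we have $\rho<0.85$. An epoch spends $O(n\omega+d)$ on the full gradient and has $\mathbf E[N]=O(d+\kappa\omega)$. ∎

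## 6 Lower Bound: Group Lasso

Let $d=2G$ and $hR(y)=\sum_{j=1}^G\|(y_{2j-1},y_{2j})\|$. Take $\alpha=1$ and $u^t=0$. This is what S2GD does on linear losses with one nonzero per example.

When $b=0$, as in SGD, any number of postponed steps on a group collapse into a single shrinkage. We show that no such formula exists for general $b$.

In each group, consider inputs $b=(1/\ell,0)$ and $y^0+b=(\xi,\eta)/\ell$, with $\ell>1$ and $\eta>m\ell$. Different groups have independent parameters. The vector $v=\ell(y+b)$ evolves by

$$v\mapsto v+(1,0)-\ell v/\|v\|$$

for $m$ steps, because its second coordinate exceeds $\ell$ before each of them.

We also follow the other branches of the square root. Put $p_\emptyset=p=\xi+i\eta$ and $q_\emptyset=q=\xi-i\eta$. For a word $\sigma$ of signs with length $|\sigma|<m$, and a sign $\varsigma$, define

$$\rho_\sigma=\sqrt{p_\sigma q_\sigma}>0,\qquad p_{\sigma\varsigma}=p_\sigma+1-\varsigma\ell\frac{p_\sigma}{\rho_\sigma},\qquad q_{\sigma\varsigma}=q_\sigma+1-\varsigma\ell\frac{q_\sigma}{\rho_\sigma}. \tag{7}$$

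These are analytic functions of the parameters. The true iterates correspond to the words $+\cdots+$.

Let $K_0$ be the field of rational functions over $\mathbb C$ in all $3G$ parameters. Let $F_t$ be generated over $K_0$ by the $\rho_\sigma$ with $|\sigma|<t$, from all groups.

**Lemma 7.** For $0\le t\le m$, the $G2^t$ functions $p_\sigma$ with $|\sigma|=t$ are distinct, and no nonempty product of the corresponding $p_\sigma q_\sigma$ is a square in $F_t$. Consequently, for $t<m$, adjoining each root $\rho_\sigma$ with $|\sigma|=t$ doubles the degree.

*Proof.* The last sentence follows from the first by Kummer theory. We prove the first by induction on $t$.

Let $\mathcal O$ be the ring of holomorphic germs at the complex point where $(p,q,\ell)=(-t,q_0,0)$ in every group, with $q_0>0$. It is a unique factorization domain. Run (7) in $\mathcal O$ up to length $t$.

At our point, the radicand of a word of length $k<t$ equals $(k-t)(q_0+k)\neq0$. So the square roots exist in $\mathcal O$, and we choose them so that their values at the point depend only on $k$. By induction, each of these roots doubles the degree. Our choices therefore define an embedding of $F_t$ into the fraction field of $\mathcal O$.

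For $|\sigma|=t$, the germ $q_\sigma$ is a unit. The germ $p_\sigma$ vanishes at the point, with differential

$$dp-\Big(\sum_{k=0}^{t-1}\sigma_{k+1}c_k\Big)d\ell,\qquad c_k^2=\frac{k-t}{q_0+k}.$$

The analytic functions $q_0\mapsto(q_0+k)^{-1/2}$ have distinct singularities and so are linearly independent. Hence we can choose $q_0$ so that the $2^t$ signed sums are distinct.

All the differentials are then nonzero and pairwise non-proportional, also across groups. So the $p_\sigma$ are pairwise non-associate primes of $\mathcal O$, and both assertions follow. ∎

Consider programs that use real constants, the operations $+,-,\times,\div$, comparisons and integer parts. They may also make *calls* to $\exp$, $\log$, $\sin$, $\cos$, $\arctan$ and $x\mapsto x^a$ for any real constant $a$. Only the calls are counted.

**Theorem 8.** Every such program that computes $y^m$ from $(y^0,b)$ in a bounded number of operations makes at least $md/2$ calls on some input.

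The plain loop takes one square root per group per step, so the bound is exact.

*Proof.* **A group of symmetries.** Let $F=F_m$. By induction on (7), a $K_0$-embedding of $F$ into its algebraic closure sends each pair $(p_\sigma,q_\sigma)$ to a pair of the same length. It therefore sends each $\rho_\sigma$ to some $\pm\rho_{\sigma'}$. Hence $F/K_0$ is Galois.

Choose a sign vector $\epsilon\in\{\pm1\}^m$ for each group, and write $\epsilon\sigma$ for the letterwise product. By Lemma 7, the assignments

$$\rho_\sigma\mapsto\epsilon_{|\sigma|+1}\,\rho_{\epsilon\sigma}$$

extend, one length at a time, to an automorphism of $F$. By (7), it sends $(p_\sigma,q_\sigma)$ to $(p_{\epsilon\sigma},q_{\epsilon\sigma})$. These automorphisms form a group $\mathcal A\cong(\mathbb Z/2)^{Gm}$. Since the $p_\sigma$ of length $m$ are distinct, only the identity of $\mathcal A$ fixes $y^m$.

**The fields built by the program.** Follow the program on our parameters. At each operation, shrink their domain to a ball on which the outcome of the test or the integer part is constant and the computed value is analytic. We end with a ball on which the program runs through a fixed sequence of operations, with $J$ calls, say. All fields below consist of quotients of analytic functions on this ball.

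Let $\vartheta_k$ be the result of the $k$th call, or $e^{ix}$ if that call is $\sin x$ or $\cos x$. Put $K_k=K_{k-1}(\vartheta_k)$. The coordinates of $y^m$ lie in $K_J$.

By induction these fields are closed under every partial derivative $\partial$. For $\log$ and $\arctan$ we have $\partial\vartheta_k\in K_{k-1}$. For the other calls, unless $\vartheta_k=0$, we have $\partial\vartheta_k/\vartheta_k\in K_{k-1}$.

We now use Liouville's argument (see [19]). Suppose $\vartheta=\vartheta_k\ne0$ is algebraic over $K_{k-1}$, with minimal equation $\vartheta^e+a_{e-1}\vartheta^{e-1}+\dots+a_0=0$. Differentiate this equation.

- In the first case, minimality gives $\partial(e\vartheta+a_{e-1})=0$, so $\vartheta\in K_{k-1}$.
- In the second case, it gives $\partial a_0=e\,a_0\,\partial\vartheta/\vartheta$. So $\vartheta^e/a_0$ is constant, and $\vartheta^e\in K_{k-1}$.

As $\mathbb C\subset K_0$, each extension $K_k/K_{k-1}$ is thus purely transcendental or cyclic, possibly trivial.

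**Counting.** View $\Gamma_k=\operatorname{Gal}(FK_k/K_k)$ as a subgroup of $\Gamma_0=\operatorname{Gal}(F/K_0)$. A purely transcendental extension leaves this group unchanged. A cyclic extension replaces it by a normal subgroup with cyclic quotient.

So $(\mathcal A\cap\Gamma_{k-1})/(\mathcal A\cap\Gamma_k)$ is cyclic. All its elements square to the identity, so its order is at most two. Finally, $\Gamma_J$ fixes $y^m$, which means that $\mathcal A\cap\Gamma_J$ is trivial. Hence $2^J\ge|\mathcal A|=2^{Gm}$. ∎

Theorem 8 concerns exact computation. It does not rule out fast approximation of the postponed steps.

## 7 Lower Bound: Two Linear Equations

Theorem 3 handles nonnegativity together with one equation with positive coefficients. We now show what a second equation would entail.

*Hopcroft's problem* asks whether any of $K$ points lies on any of $K$ lines in the plane. It can be solved in time $O(K^{4/3})$ [20]. No smaller exponent is known, and none is possible for partitioning algorithms [21]. Vertical lines can be handled by sorting, so we ignore them.

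**Theorem 9.** Let $\eta\ge0$. Suppose that (2) has an implementation with time $O((d+N)d^\eta)$ for projection onto polytopes $\{y\ge0:My=e\}$, where $M\in\mathbb R^{2\times d}$ and $e$ are given at the start. Then the incidences between $K$ integer points and $K$ non-vertical lines with integer coefficients can be counted in time $O(K^{1+\eta})$.

*Proof.* Let the points be $(r_s,b_s)$, and let $H\ge1$ bound the absolute values of all input integers. For $\theta\in\mathbb R^2$, put

$$\Phi(\theta)=\sum_{s=1}^K(b_s-\theta_1-\theta_2r_s)_+.$$

Write an input line as $b=\theta_1+\theta_2r$. Each residual $b_s-\theta_1-\theta_2r_s$ is either zero or at least $1/H$ in absolute value. The number of points on the line is therefore

$$H\big(\Phi(\theta_1-1/H,\theta_2)-2\Phi(\theta_1,\theta_2)+\Phi(\theta_1+1/H,\theta_2)\big).$$

So it suffices to compute $3K$ values of $\Phi$, each with error at most $1/(10H)$.

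Let $\hat M$ have columns $(1,r_s)^T$, and let $\Lambda=100K^2H^3$. In dimension $K+2$, take the polytope

$$\{(y,\zeta)\ge0:\ \hat My+\Lambda\zeta=\Lambda(1,1)^T\}.$$

Use $\alpha=1$, the drift $(b,0)$, and the starting point $y=0$, $\zeta=(1,1)$.

Consider a step with the 2-sparse vector $u=(0,\Lambda\theta)$. Eliminate $\zeta$, ignoring its sign constraint for the moment. The new $y'$ minimizes

$$\tfrac12\|y'-y-b\|^2+\theta^T\hat My'+\tfrac1{2\Lambda^2}\|\hat M(y'-y)\|^2$$

over $y'\ge0$. Equivalently,

$$y'=\big(y+b-\hat M^T\theta-\Lambda^{-2}\hat M^T\hat M(y'-y)\big)_+. \tag{8}$$

Put $\delta=\|\hat M\|^2/\Lambda^2\le2KH^2/\Lambda^2$.

*Query.* Suppose $y=0$, and let $\bar y=(b-\hat M^T\theta)_+$. Its entries are at most $4H^2$ and sum to $\Phi(\theta)$. By (8), $\|y'-\bar y\|\le\delta\|y'\|$, so $\|y'-\bar y\|\le2\delta\|\bar y\|$. Hence

$$\Big|\sum_sy'_s-\Phi(\theta)\Big|\le8\delta KH^2<\frac1{10H}.$$

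The entries of $y'$ are at most $5H^2$, so $\|\hat My'\|<\Lambda$ and the ignored constraint holds. One read gives $\sum_sy_s'=\Lambda(1-\zeta_1')$.

*Reset.* Next take a step with $\theta=(7H^2,0)$. All entries of $y+b-\hat M^T\theta$ are at most $-1$, and $\delta\|y\|\le1$. So $y'=0$ solves (8), and we are back at the starting point.

Each value of $\Phi$ costs two steps and one read. Thus $d+N=O(K)$, as required. ∎

All inputs in this reduction are polynomially bounded in $KH$, and inverse-polynomial accuracy in the reads is enough. The vectors $u^t$ are chosen by the reduction, so the theorem applies to implementations that accept arbitrary sparse vectors, as ours and those of [1, 6] do.

## 8 Conclusion

S2GD can be run exactly at polylogarithmic cost per nonzero on the simplex, the $\ell_1$-ball and the monotone cone, although these sets couple all coordinates. For the group lasso, which may couple only pairs, exact lazy updates by elementary formulas are impossible.

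The results are theoretical. We have not studied rounding errors or run experiments, and the factor $\log^3d$ may well be improvable. We do not know whether the fused lasso has a lazy implementation.
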